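# Sharp Convergence Rates for Embedded Mean-Variance Optimal Points With Discrete Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

The embedding technique approximates a mean-variance (MV) efficient frontier by solving a quadratic control problem at finitely many values of a parameter. Dang, Forsyth and Li proved that limit points of the resulting scalarization optimal points are optimal for the original problem. We determine the rate of convergence, without convexity or smoothness hypotheses, for risk aversions above the threshold at which the scalarized problem becomes bounded below.

Suppose the embedded problems are solved exactly on a grid of mesh $h\to0$. For almost every risk aversion, the error in the mean has an explicit first-order expansion and is eventually at most $h/4$. For $0<\alpha\le1$, it is $O(h^\alpha)$ outside a set of Hausdorff dimension at most $\alpha/(2-\alpha)$. Its $L^p$ norm over a compact parameter range is $O(h^{\min(1,2/p)})$. In the worst case over nonconvex problems, no adaptive or randomized method that builds the frontier from $O(1/h)$ embedded solves improves the dimension or the $L^p$ exponent. A modified post-processing step recovers every scalarization optimal point in such a range, using only convergent upper estimates of the embedded values with known error bounds.

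**Keywords:** mean-variance, embedding, scalarization optimal point, convergence rate, Hausdorff dimension, oracle complexity

**AMS Classification:** 65K10, 91G60, 90C29, 28A78

## 1 Introduction

This paper determines how fast the MV optimal points computed by the embedding technique converge when the sampling of the embedding parameter is refined.

### 1.1 Motivation

An MV investor weighs the expectation $E$ of terminal wealth against its variance $V$. For a risk aversion $\mu>0$, the investor minimizes $\mu V-E$, and varying $\mu$ traces out an efficient frontier. With trading constraints or price impact, each computed point may require the solution of a Hamilton-Jacobi-Bellman equation. It is therefore important to know how many such solves a given accuracy requires.

The quantities reported to the investor are $V$ and $E$ themselves. A small error in $\mu V-E$ need not make their errors small, because the frontier may have gaps or nearly straight pieces. Moreover, the experiments in [5, Table 4.3] show a strong dependence on $\mu$ and no consistent order of convergence.

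### 1.2 Background

#### 1.2.1 Embedding Approach

Li and Ng [9] and Zhou and Li [17] replace the MV objective by $V+E^2-\gamma E$, $\gamma\in\mathbb R$, which dynamic programming can handle. Some minimizers are spurious, in that they minimize $\mu V-E$ for no $\mu>0$. Tse, Forsyth and Li [14] showed that a convex hull construction removes these points when a solution is available for every $\gamma$.

The closest earlier result is that of Dang, Forsyth and Li [5, Theorem 3.1]. They consider nested finite grids which approach every $\gamma$ from below, and assume exact solves. For fixed $\mu$, they prove that every limit point of the best computed points is optimal. Their theorem has no rate, and they observe that some optimal points may never be approached [5, Remark 3.4].

#### 1.2.2 Alternative Approaches

For finite Markov decision processes, Mannor and Tsitsiklis [11] study the complexity of MV optimization. Xia and Ma [15] give a finitely terminating search over a pseudo mean for one fixed risk aversion, and Xia and Yu [16] treat the finite-horizon case. The completion of the square used in [9, 15, 17] readily gives a second-order bound on the objective. We regard that bound as elementary. Related approximation theory exists for convex curves [13] and for the discrete Legendre transform [4, 10].

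Our analysis of the points themselves draws on convex analysis. Uniqueness of the minimizer for almost every linear perturbation is classical; see [7]. The sets on which a monotone or convex function is irregular are studied in [2, 3]. Integral estimates for gradients of nearby convex functions appear in [6]. Lemmas 3.3 and 3.4 are one-dimensional estimates of these kinds. Our lower bounds start from two standard devices: hiding a perturbation between sample points [1, 12], and distributing mass on a Cantor set [8].

### 1.3 Contributions of this paper

The upper bounds below concern $\mu>\mu_0$, where $\mu_0$ is the threshold for $\mu V-E$ to be bounded below. The first three items assume exact embedded solves.

- For almost every $\mu$, the error in the mean is $(\theta+o(1))d$, where $d\to0$ is the distance from the grid to the correct embedding parameter and $0\le\theta<1/2$. The error is $O(d^\alpha)$ outside a set of dimension at most $\alpha/(2-\alpha)$, for $0<\alpha\le1$. The grids need not be nested (Theorem 3.1).

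- Over a compact range of $\mu$, a grid of small mesh $h$ gives $L^p$ error $O(h^{\min(1,2/p)})$. The selected points are exactly Pareto optimal once $\mu h\le1$ (Theorem 3.2).

- The $L^p$ exponent and the dimension are worst-case optimal among all adaptive randomized methods that see the problem only through embedded solves and return an approximation for a whole interval of $\mu$ (Theorems 4.1 and 4.2).

- Given convergent upper estimates of the embedded values, with known error bounds, a post-processing step with a tolerance converges to the full optimal set for every $\mu$ in a compact range (Theorem 5.1).

We are not aware of earlier rates, or matching lower bounds, for these points in the general nonconvex setting.

Section 2 fixes notation. Section 3 proves the upper bounds, and Section 4 constructs the worst-case examples. Section 5 treats inexact solvers, and Section 6 concludes.

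## 2 Scalarization optimal points and the embedding

### 2.1 MV scalarization optimal set

Let $\mathcal Y$ be the set of pairs $y=(V,E)$ achieved by admissible controls, and let $\overline{\mathcal Y}$ be its closure. A point $y\in\overline{\mathcal Y}$ is *Pareto optimal* if no other $y'\in\overline{\mathcal Y}$ has $V'\le V$ and $E'\ge E$.

**Definition 2.1.** For nonempty $\mathcal X\subseteq\overline{\mathcal Y}$ and $\mu>0$, let $\mathcal S_\mu(\mathcal X)$ be the set of minimizers of $\mu V-E$ over $\overline{\mathcal X}$. Its elements are called *scalarization optimal points* (SOPs). We write $\mathcal S_\mu=\mathcal S_\mu(\mathcal Y)$.

The following assumption is in force throughout. It holds under Assumption 2.1 of [5].

**Assumption 2.1.** The set $\mathcal Y\subseteq[0,\infty)\times\mathbb R$ is nonempty, and
$$\mu_0=\inf\{\mu>0:\ \inf_{\mathcal Y}(\mu V-E)>-\infty\}<\infty .$$

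Since $\mathcal S_\mu$ is empty for $\mu<\mu_0$, the restriction $\mu>\mu_0$ omits at most one relevant value.

**We always write $\lambda=1/\mu$.** Null sets and Hausdorff dimensions are the same in either variable. Put $\Lambda=(0,1/\mu_0)$, with $1/0=\infty$, and
$$f_\lambda(y)=V-\lambda E,\qquad g(\lambda)=\inf_{\mathcal Y}f_\lambda,\qquad G_\lambda(y)=f_\lambda(y)-g(\lambda).$$
As $V\ge0$, the concave function $g$ is finite on $\Lambda$, and hence locally Lipschitz there.

### 2.2 Embedding methods

Define
$$q_\gamma(y)=V+E^2-\gamma E,\qquad v(\gamma)=\min_{\overline{\mathcal Y}}q_\gamma .$$
The minimum is attained because $q_\gamma$ is coercive on $\{V\ge0\}$. Let $\mathcal Y_{Q(\gamma)}$ be the set of minimizers.

**Definition 2.2.** For a nonempty finite grid $\Gamma\subset\mathbb R$, the *computed set* $\mathcal Y_\Gamma$ consists of one arbitrarily chosen point of $\mathcal Y_{Q(\gamma)}$ for each $\gamma\in\Gamma$.

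The post-processing of [5, 14] approximates $\mathcal S_\mu$ by $\mathcal S_\mu(\mathcal Y_\Gamma)$. For $y,y'\in\mathbb R^2$, expansion of the squares gives
$$q_\gamma(y)-q_\gamma(y')=f_\lambda(y)-f_\lambda(y')+x^2-tx,\qquad x=E-E',\quad t=\gamma-\lambda-2E'. \tag{2.1}$$

**Lemma 2.1.** *Let $y\in\mathcal Y_{Q(\gamma)}$ and $y'\in\overline{\mathcal Y}$, with $x,t$ as in (2.1).*

(a) *We have $f_\lambda(y)-f_\lambda(y')\le tx-x^2\le t^2/4$.*

(b) *If $y'\in\mathcal S_\mu$, then $x$ lies between $0$ and $t$.*

(c) *If $y'\in\mathcal Y_{Q(\gamma')}$ and $\gamma'>\gamma$, then $E'\ge E$.*

*Proof.* The left side of (2.1) is nonpositive, which gives (a). In case (b), part (a) gives $x(t-x)\ge0$. For (c), adding $q_\gamma(y)\le q_\gamma(y')$ and $q_{\gamma'}(y')\le q_{\gamma'}(y)$ gives $(\gamma'-\gamma)(E'-E)\ge0$. □

**Remark 2.1.** The target in [5] is $\mathcal S_\mu(\mathcal Y_Q^\dagger)$, where $\mathcal Y_Q^\dagger$ contains one embedded minimizer for each real $\gamma$. With $t=0$, Lemma 2.1 shows that $f_\lambda$ has the same infimum over $\mathcal Y_Q^\dagger$ as over $\mathcal Y$, and that $\mathcal S_\mu\subseteq\mathcal Y_Q^\dagger$. Hence this target equals $\mathcal S_\mu$.

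## 3 Rates of convergence of the SOPs with respect to the embedding parameter sampling

### 3.1 Preliminaries

#### 3.1.1 Nearly optimal points

For a compact interval $I\subset\Lambda$ and $\tau\ge0$, let
$$\mathcal K(I,\tau)=\{(\lambda,y)\in I\times\overline{\mathcal Y}:G_\lambda(y)\le\tau\}.$$

**Lemma 3.1.** *The set $\mathcal K(I,\tau)$ is compact, and converges to $\mathcal K(I,0)$ in Hausdorff distance as $\tau\downarrow0$. For $\mu>\mu_0$, the set $\mathcal S_\mu$ is nonempty and compact.*

*Proof.* The set is closed because $g$ is continuous. Write $I=[a,b]$, take $b'\in\Lambda$ with $b'>b$, and put $c=\tau+\max_I|g|$.

On $\mathcal K(I,\tau)$ we have $0\le V\le c+\lambda E$, so $E\ge-c/a$. Since also $V-b'E\ge g(b')$, we get $(b'-\lambda)E\le c-g(b')$. Thus $E$ and $V$ are bounded.

The remaining assertions follow because a decreasing family of nonempty compact sets converges to its nonempty intersection. Here $I$ may be a single point. □

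**Definition 3.1.** For $\lambda\in\Lambda$, let $y(\lambda)=(V(\lambda),E(\lambda))$ be the point of $\mathcal S_\mu$ with the smallest mean, as in [5]. Set $\gamma(\lambda)=\lambda+2E(\lambda)$ and
$$\omega(\lambda,\tau)=\max\{|E-E(\lambda)|:\ y\in\overline{\mathcal Y},\ G_\lambda(y)\le\tau\}.$$

Errors in the mean and the objective control the error in the variance, since
$$V-V(\lambda)=\lambda(E-E(\lambda))+G_\lambda(y). \tag{3.1}$$

**Lemma 3.2.** *The function $E(\cdot)$ is nondecreasing, and $g'(\lambda)=-E(\lambda)$ almost everywhere. If $r>0$ and $\lambda\pm r\in\Lambda$, then*
$$\omega(\lambda,\tau)\le E(\lambda+r)-E(\lambda-r)+\tau/r. \tag{3.2}$$

*Proof.* The number $-E(\lambda)$ is a supergradient of $g$ at $\lambda$, which proves the first sentence.

Let $G_\lambda(y)\le\tau$ and $y'=y(\lambda+r)$. Adding $f_\lambda(y)\le f_\lambda(y')+\tau$ and $f_{\lambda+r}(y')\le f_{\lambda+r}(y)$ gives $E\le E(\lambda+r)+\tau/r$. Similarly, $E\ge E(\lambda-r)-\tau/r$. Monotonicity now gives (3.2). □

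#### 3.1.2 Pointwise and integral bounds on $\omega$

Let $\mathcal H^s$ denote $s$-dimensional Hausdorff measure.

**Lemma 3.3.** *Let $0<\alpha\le1$ and $s=\alpha/(2-\alpha)$. The set*
$$B_\alpha=\Big\{\lambda\in\Lambda:\ \limsup_{r\downarrow0}\ r^{-s}\big(E(\lambda+r)-E(\lambda-r)\big)=\infty\Big\}$$
*has $\mathcal H^s(B_\alpha)=0$. For $\lambda\in\Lambda\setminus B_\alpha$, the set $\mathcal S_\mu$ is a singleton and $\omega(\lambda,\tau)=O(\tau^{\alpha/2})$ as $\tau\downarrow0$.*

*Proof.* Fix $[a,b]\subset\Lambda$ and $C,\delta>0$. Each point of $B_\alpha\cap(a,b)$ is the centre of a closed subinterval of $(a,b)$, of radius $r<\delta$, across which $E(\cdot)$ increases by at least $Cr^s$. By the Vitali covering lemma, there is a countable disjoint subfamily whose fivefold enlargements cover $B_\alpha\cap(a,b)$. Its radii satisfy
$$\sum_i(10r_i)^s\le10^s\,(E(b)-E(a))/C.$$
Letting $\delta\to0$ and then $C\to\infty$, and exhausting $\Lambda$ by such intervals, gives $\mathcal H^s(B_\alpha)=0$.

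For $\lambda\notin B_\alpha$, take $r=\tau^{1/(1+s)}$ in (3.2) and note that $s/(1+s)=\alpha/2$. In particular $\omega(\lambda,0)=0$, so $\mathcal S_\mu$ is a singleton by (3.1). □

Given $I$, fix a compact interval $D$, of length $L$, that contains all means occurring in $\mathcal K(I,1)$.

**Lemma 3.4.** *For $0\le\tau\le1$,*
$$\int_I\omega(\lambda,\tau)^2\,d\lambda\le4L\tau .$$
*Consequently $\|\omega(\cdot,\tau)\|_{L^p(I)}\le C\tau^{\min(1/2,1/p)}$ for $1\le p<\infty$, where $C$ depends only on $p$, $L$ and $|I|$.*

*Proof.* By Lemma 3.1, the largest and smallest means in $\{G_\lambda\le\tau\}$ are semicontinuous in $\lambda$. Hence $\omega(\cdot,\tau)$ is measurable. For $\lambda\in I$ and $x\in\mathbb R$, put
$$F(x)=\max_{\lambda'\in I}\big(g(\lambda')+\lambda'x\big),\qquad H(\lambda,x)=F(x)-\lambda x-g(\lambda)\ge0 .$$
The function $H$ is convex in each variable separately. For $y\in\overline{\mathcal Y}$ we have $F(E)\le V$, so $H(\lambda,E)\le G_\lambda(y)$.

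The interval $\{x\in D:H(\lambda,x)\le\tau\}$ therefore contains $E(\lambda)$ and a point at distance $\omega(\lambda,\tau)$ from it. Thus
$$\tfrac12\,\omega(\lambda,\tau)^2\le\int_D|x-E(\lambda)|\,\mathbf 1_{\{H(\lambda,x)\le\tau\}}\,dx .$$

For fixed $x$, we have $\partial_\lambda H=E(\lambda)-x$ almost everywhere. The integral of the last integrand over $\lambda\in I$ is therefore the total variation of $H(\cdot,x)$ on the interval where $0\le H\le\tau$. By convexity, this variation is at most $2\tau$. Tonelli's theorem gives the first assertion.

For $p>2$ use $\omega\le L$, and for $p<2$ use Hölder's inequality. □

#### 3.1.3 Local expansion of the embedded points

The next lemma applies to all embedded minimizers near $\gamma(\lambda)$, including the spurious ones.

**Lemma 3.5.** *Suppose $E(\cdot)$ has a finite derivative $\kappa$ at $\lambda\in\Lambda$, and put $\theta=\kappa/(1+2\kappa)\in[0,1/2)$. Let $y_t\in\mathcal Y_{Q(\gamma(\lambda)+t)}$ have mean $E(\lambda)+x_t$. As $t\to0$, uniformly over the choice of $y_t$,*
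$$x_t=\theta t+o(t),\qquad G_\lambda(y_t)=\theta(\tfrac12-\theta)t^2+o(t^2).$$

*Proof.* Put $r=t/(1+2\kappa)$. Then $\gamma(\lambda+r)=\gamma(\lambda)+t+o(t)$. Lemma 2.1(b), applied at $\lambda+r$ with $y'=y(\lambda+r)$, shows that the mean of $y_t$ is $E(\lambda+r)+o(t)$. Hence $x_t=\kappa r+o(t)=\theta t+o(t)$.

By (2.1), $y_t$ attains the minimum in
$$\psi(t)=\min_{y\in\overline{\mathcal Y}}\Big(G_\lambda(y)+(E-E(\lambda))^2-t(E-E(\lambda))\Big).$$
The function $\psi$ is finite and concave, with $\psi(0)=0$ and supergradient $-x_t$ at $t$. Integration gives $\psi(t)=-\theta t^2/2+o(t^2)$. Substituting into $G_\lambda(y_t)=\psi(t)-x_t^2+tx_t$ completes the proof. □

### 3.2 Asymptotic convergence of $\mathcal S_\mu(\mathcal Y_{\Gamma_k})$

Let $\Gamma_1,\Gamma_2,\dots$ be arbitrary nonempty finite grids. When $\mathcal S_\mu\ne\emptyset$, put
$$d_k=d_k(\mu)=\inf\{|\gamma-\lambda-2E_*|:\ \gamma\in\Gamma_k,\ (V_*,E_*)\in\mathcal S_\mu\}.$$
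The sampling assumption of [5] implies $d_k\to0$.

**Theorem 3.1.** *Let $y_k=(V_k,E_k)\in\mathcal S_\mu(\mathcal Y_{\Gamma_k})$.*

(i) *If $\mathcal S_\mu\ne\emptyset$, then*
$$0\le\mu V_k-E_k-\inf_{\mathcal Y}(\mu V-E)\le\mu d_k^2/4 .$$
*If also $d_k\to0$, every limit point of $\{y_k\}$ lies in $\mathcal S_\mu$, and $\operatorname{dist}(y_k,\mathcal S_\mu)\to0$ when $\mu>\mu_0$.*

(ii) *For almost every $\mu>\mu_0$, we have $\mathcal S_\mu=\{y(\lambda)\}$ and, whenever $d_k\to0$,*
$$|E_k-E(\lambda)|=(\theta+o(1))\,d_k,\qquad \mu|V_k-V(\lambda)|=(\theta+o(1))\,d_k,$$
*where $\theta=E'(\lambda)/(1+2E'(\lambda))\in[0,1/2)$.*

(iii) *Let $0<\alpha\le1$. For all $\mu>\mu_0$ outside a set of zero $\mathcal H^{\alpha/(2-\alpha)}$ measure, we have $\mathcal S_\mu=\{y(\lambda)\}$ and $|y_k-y(\lambda)|=O(d_k^\alpha)$ whenever $d_k\to0$.*

*The exceptional sets in (ii) and (iii) depend on $\mathcal Y$, but not on the grids or the choice of embedded minimizers.*

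*Proof.* The point $y_k$ minimizes $f_\lambda$ among the computed points. Lemma 2.1(a) with $y'\in\mathcal S_\mu$ therefore gives
$$G_\lambda(y_k)\le d_k^2/4. \tag{3.3}$$
Together with Lemma 3.1, this proves (i). It also gives $|E_k-E(\lambda)|\le\omega(\lambda,d_k^2/4)$, so (iii) follows from Lemma 3.3 and (3.1).

For (ii), Lebesgue's theorem shows that the monotone function $E(\cdot)$ has a finite derivative almost everywhere. Fix such a $\lambda$. Then $\lambda\notin B_1$, so $\mathcal S_\mu$ is a singleton, $d_k=\operatorname{dist}(\gamma(\lambda),\Gamma_k)$, and $E_k\to E(\lambda)$. Indices with $d_k=0$ have zero error and may be ignored. By (3.1) and (3.3), it suffices to treat the mean.

Suppose $\theta=0$. For fixed $C>0$, taking $r=Cd_k$ in (3.2) gives $|E_k-E(\lambda)|\le o(d_k)+d_k/(4C)$. As $C$ is arbitrary, the error is $o(d_k)$.

Suppose $\theta>0$, and let $\gamma(\lambda)+t_k$ be a node at which $y_k$ was computed. For every sufficiently small $\delta>0$, Lemma 3.5 gives $x_\delta\ge\theta\delta/2$ and $x_{-\delta}\le-\theta\delta/2$. By Lemma 2.1(c), $|t_k|>\delta$ implies $|E_k-E(\lambda)|\ge\theta\delta/2$. Hence $t_k\to0$.

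Now compare $y_k$ with the point computed at a node nearest to $\gamma(\lambda)$. With $c=\theta(1/2-\theta)>0$, Lemma 3.5 gives
$$(c+o(1))\,t_k^2=G_\lambda(y_k)\le(c+o(1))\,d_k^2 .$$
Since $|t_k|\ge d_k$, we have $|t_k|/d_k\to1$. The first expansion in Lemma 3.5 proves (ii). □

**Remark 3.1 (The constant and the sampling condition).** If the cell containing $\gamma(\lambda)$ has length $h_k\to0$, then $d_k\le h_k/2$. Part (ii) gives $|E_k-E(\lambda)|\le h_k/4$ for large $k$.

Consider $\mathcal Y=\{(ax^2,m+x):|x|\le1\}$ with $0<\lambda<2a$. The embedded minimizer at $\gamma(\lambda)+t$ has $x=\lambda/(2a)+t/(2a+2)$, truncated to $[-1,1]$. Thus every $\theta\in(0,1/2)$ occurs. Since $m$ is arbitrary, the condition $\operatorname{dist}(\gamma,\Gamma_k)\to0$ for all $\gamma$ is necessary, as well as sufficient, for the limit point property to hold in all problems.

First-order convergence need not be visible in a refinement table.

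**Corollary 3.1.** *Suppose the convex hulls of the $\Gamma_k$ exhaust $\mathbb R$, and that within the hull of $\Gamma_k$, the grid $\Gamma_{k+1}$ is obtained by bisecting every cell. For almost every $\mu>\mu_0$ with $\theta>0$, the errors $e_k=|E_k-E(\lambda)|$ satisfy*
$$\frac{\log_2e_k}{k}\to-1,\qquad \frac1n\,\#\{k\le n:\ e_k>c\,e_{k+1}\}\to\frac1{1+c}\quad\text{for every }c>1 .$$

*Proof.* Let $\gamma(\lambda)=a+bz$ lie in a cell $[a,a+b]$ of $\Gamma_{k_0}$. Then $d_{k_0+j}=b2^{-j}s_j$, where $s_j=\operatorname{dist}(2^jz,\mathbb Z)$.

For almost every $z$, the sequence $s_j$ is equidistributed in $[0,1/2]$, by Borel's normal number theorem. Also $s_j\ge j^{-2}$ eventually, by the Borel-Cantelli lemma. Since $|\gamma(\lambda)-\gamma(\lambda')|\ge|\lambda-\lambda'|$ and there are countably many cells, both properties hold for almost every $\lambda$.

The ratio of successive distances is $\max\{1,2s_j/(1-2s_j)\}$. It exceeds $c>1$ exactly when $2s_j>c/(1+c)$, which happens with frequency $1/(1+c)$. This frequency is continuous in $c$, so both conclusions pass from $d_k$ to $e_k=(\theta+o(1))d_k$. □

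Thus the empirical order $\log_2(e_k/e_{k+1})$ has long-run average one but no limit. This is one mechanism for the irregularity in [5, Table 4.3], although that table also contains discretization error from the differential equation.

### 3.3 Error bounds on a fixed grid

Fix $I$, $D$ and $L$ as in Section 3.1.2, and let $J=\{\lambda+2x:\lambda\in I,\ x\in D\}$.

**Definition 3.2.** A grid has *mesh $h$ on $J$* if every closed interval of length $h$ that meets $J$ contains a node.

For example, $N\ge2$ equally spaced nodes spanning $J$ have mesh $|J|/(N-1)$.

**Theorem 3.2.** *Let $\Gamma$ have mesh $h\le4$ on $J$.*

(i) *If $\lambda\in I$ and $\mu h\le1$, every point of $\mathcal S_\mu(\mathcal Y_\Gamma)$ is Pareto optimal in $\overline{\mathcal Y}$.*

(ii) *The error $e(\lambda)=\max\{|E-E(\lambda)|:y\in\mathcal S_\mu(\mathcal Y_\Gamma)\}$ satisfies*
$$\|e\|_{L^2(I)}\le\tfrac12\sqrt L\,h,\qquad \|e\|_{L^p(I)}\le Ch^{\min(1,2/p)}\quad(1\le p<\infty),$$
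*where $C$ depends only on $p$, $L$ and $|I|$. The error in the variance is at most $\lambda e(\lambda)+h^2/16$.*

*Proof.* Let $y\in\mathcal S_\mu(\mathcal Y_\Gamma)$ be computed at the node $\gamma$. Some node is within $h/2$ of $\gamma(\lambda)$, so (3.3) gives $G_\lambda(y)\le h^2/16\le1$. Part (ii) follows from Lemma 3.4 and (3.1).

For (i), suppose that $y'\in\overline{\mathcal Y}\setminus\{y\}$ has $V'\le V$ and $a=E'-E\ge0$. Since $y$ minimizes $q_\gamma$, we must have $a>0$ and
$$0\le q_\gamma(y')-q_\gamma(y)\le a(E+E'-\gamma).$$
Hence $\gamma<2E'$. Also $f_\lambda(y')\le f_\lambda(y)-\lambda a$, so $G_\lambda(y')\le1$ and $\lambda+2E'\in J$.

There is therefore a node $\gamma''=\lambda+2E'+t$ with $-h\le t\le0$. Because $h\le\lambda$, we have $\gamma''\ge2E'>\gamma$. By Lemma 2.1(c), the point $y''$ computed there has $x=E''-E'\ge-a$.

If $x\ge0$, then $tx-x^2\le0$. If $x<0$, then $tx-x^2<\lambda a$. In both cases Lemma 2.1(a) gives
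$$f_\lambda(y'')<f_\lambda(y')+\lambda a\le f_\lambda(y).$$
This contradicts $y\in\mathcal S_\mu(\mathcal Y_\Gamma)$. □

**Remark 3.2 (The threshold $\mu h\le1$ is sharp).** Let $h>\lambda$. Take $a>0$ so small that $t=h-\lambda-2a>0$ and $\lambda a<t^2/8$. Let $\mathcal Y$ consist of $(0,0)$, $(0,-a)$ and $(\lambda t/2+t^2/8,\,t/2)$, and take nodes in $-2a+h\mathbb Z$, including $-2a$. Nodes $\gamma\le-2a$ return the second point, and all other nodes return the third. The selected point is $(0,-a)$, which is dominated by $(0,0)$.

## 4 Worst-case MV examples

We now show that neither adaptive sampling nor different post-processing improves the exponents of Section 3.

Every nonempty compact $\mathcal Y\subset[0,\infty)\times\mathbb R$ is the achievable set of a control problem. Indeed, let the investor choose $(V,E)\in\mathcal Y$ at time zero, with $W_0=0$ and $dW_t=(E/T)\,dt+\sqrt{V/T}\,dZ_t$ for a Wiener process $Z$. It therefore suffices to construct compact sets. For these, $\mu_0=0$.

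**Definition 4.1.** A *method with budget $N$* successively queries $N$ real values of $\gamma$. Each query may depend on the earlier answers and on an independent random seed. The answer is the point of $\mathcal Y_{Q(\gamma)}$ with the smallest mean. The method then returns a function $\widehat E_N$ on $[1,2]$. All these rules are jointly Borel measurable in their arguments.

The error $e_N(\lambda)$ is the distance from $\widehat E_N(\lambda)$ to the set of means occurring in $\mathcal S_\mu$.

### 4.1 The basic block

Fix a base interval $[a,a+b]\subseteq[1,2]$, a length $0<\ell\le b$, and integers $1\le M\le N$ and $A\ge8$. Put
$$K=A\lceil N/M\rceil,\qquad R=AK,\qquad r=\frac{\ell}{2MR},\qquad w=\frac{r^2M}{4\ell},\qquad \rho=\frac{r^2}{16}.$$
We have $w=r/(8R)$ and $R\le2A^2N/M$. Hence
$$w<r\le\frac b{2M},\qquad 2w\ge\frac{\ell M}{32A^4N^2},\qquad Kr-\rho\ge\frac{\ell}{4AM}. \tag{4.1}$$

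Let $P$ be the convex polygonal line which starts at the origin and has $M$ edges. Along edge $j$, the mean increases by $\ell/M$, and the slope $dV/dE$ is
$$\lambda_j=a+(j-\tfrac12)\,b/M .$$
The *windows* $I_j=[\lambda_j-w,\lambda_j+w]$ are disjoint subintervals of $[a,a+b]$.

Divide the range of means of edge $j$ into $R$ *slots* of length $2r$, with midpoints $m_{j1},\dots,m_{jR}$. The intervals
$$U_{ji}=\{\gamma:\ |\gamma-\lambda_j-2m_{ji}|<2r\}$$
are pairwise disjoint, because the slots and the slopes are ordered in the same way.

Choose a slot $\xi_j\in\{1,\dots,R\}$ on each edge. The *hidden point* $u_j$ is obtained from the point of $P$ with mean $m_{j\xi_j}$ by lowering its variance by $r^2/2$. A *cluster* is a set $\mathcal C_j=u_j+C_j$, where $C_j\subseteq[-\rho,\rho]^2$ is compact and contains the origin. The *block* is
$$\mathcal B=P\cup\mathcal C_1\cup\dots\cup\mathcal C_M .$$

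**Lemma 4.1.**

(a) *For $\lambda\in I_j$, every minimizer of $f_\lambda$ over $\mathcal B$ lies in $\mathcal C_j$.*

(b) *If $\gamma\notin U_{j\xi_j}$, then $q_\gamma(y)>\min_Pq_\gamma$ for every $y\in\mathcal C_j$.*

*Proof.* On each cluster, $f_\lambda$ differs from its value at the hidden point by at most $3\rho$, since $\lambda\le2$.

(a) Let $y\in P$ have mean at distance $\delta$ from the range of edge $j$. Consecutive slopes differ by $b/M$, so $f_{\lambda_j}(y)-f_{\lambda_j}(u_j)\ge r^2/2+b\delta/M$. Replacing $\lambda_j$ by $\lambda$ changes this difference by at most $w(\delta+\ell/M)=w\delta+r^2/4$. By (4.1),
$$f_\lambda(y)-f_\lambda(u_j)\ge r^2/4+r\delta>0 .$$
Every other hidden point comes from a point of $P$ with $\delta\ge r$. On its cluster, $f_\lambda-f_\lambda(u_j)$ is therefore at least $r^2/4+r^2-r^2/2-3\rho>0$.

(b) Put $z=(\gamma-\lambda_j)/2$, so that $q_\gamma(y)=f_{\lambda_j}(y)+(E-z)^2-z^2$. We have $|z-m_{j\xi_j}|=r+\delta$ for some $\delta\ge0$. Let $y'$ be the point of $P$ whose mean is the endpoint of the chosen slot nearest to $z$. For $y\in\mathcal C_j$,
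$$q_\gamma(y)-q_\gamma(y')\ge-\frac{r^2}2-3\rho+(r+\delta-\rho)^2-\delta^2\ge(r-\rho)^2-\frac{11}{16}r^2>0,$$
where the last step uses $\rho\le r/16$. □

The lemma also holds for a block translated by $(V_0,E_0)$, with the midpoints shifted by $E_0$ and the intervals $U_{ji}$ shifted by $2E_0$.

**Lemma 4.2.** *Let $\mathcal Y=\mathcal Z\cup\mathcal B$, where $\mathcal B$ is a translated block and $\mathcal Z$ is compact, possibly empty. Fix $\mathcal Z$, the translation and the sets $C_j$. Let the $\xi_j$ be independent and uniformly distributed. Then every method with budget $N$ satisfies*
$$\frac1M\sum_{j=1}^M\ \sup_{\lambda\in I_j}\ \mathbb P\big(|\widehat E_N(\lambda)-m_{j\xi_j}|\le Kr\big)\le\frac4A .$$

*Proof.* Let $n_j$ be the number of queries in $U_j=\bigcup_iU_{ji}$. Since $\sum_jn_j\le N$,
$$\frac1M\sum_j\mathbb P(n_j>K)\le\frac N{MK}\le\frac1A .$$

Fix $j$ and $\lambda\in I_j$. Make a reference run, with the same seed, on the union defining $\mathcal Y$ with $\mathcal C_j$ omitted. This run is independent of $\xi_j$. Let $\Omega$ be the event that none of its first $K$ queries in $U_j$ belongs to $U_{j\xi_j}$. Then $\mathbb P(\Omega^c)\le K/R=1/A$.

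On $\Omega\cap\{n_j\le K\}$, the actual and reference runs coincide. Indeed, if they agree so far, their next query is the same. It either lies outside $U_j$ or is among the first $K$ queries in $U_j$. In both cases it avoids $U_{j\xi_j}$, so Lemma 4.1(b) shows that the answers agree.

Finally, the reference output at $\lambda$ is within $Kr$ of at most $K+1$ of the $R$ midpoints. The probability that $m_{j\xi_j}$ is one of them is at most $2/A$. Adding the three bounds proves the lemma. □

By (4.1), we have the implication
$$\mathcal S_\mu\subseteq\mathcal C_j\ \text{ and }\ |\widehat E_N(\lambda)-m_{j\xi_j}|>Kr\quad\Longrightarrow\quad e_N(\lambda)\ge\frac{\ell}{4AM}. \tag{4.2}$$

### 4.2 Optimality of the $L^p$ rate

**Theorem 4.1.** *For every $1\le p<\infty$ and every method with budget $N$, there is a compact $\mathcal Y\subset[0,2]\times[0,1]$ such that*
$$\mathbb E\,\|e_N\|_{L^p[1,2]}\ge2^{-23}\,N^{-\min(1,2/p)} .$$
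*On this class of problems, $N\ge2$ equally spaced nodes spanning $[1,4]$ attain the same order.*

*Proof.* Let $\mathcal Y$ be the block with $a=b=\ell=1$, $A=8$, $C_j=\{0\}$ and random slots. By (4.1), the windows have total length at least $2^{-17}M^2/N^2$.

Let $\phi$ be the fraction of this length on which $e_N\ge1/(32M)$. Lemmas 4.1 and 4.2 and (4.2) give $\mathbb E\phi\ge1/2$. Since $\phi^{1/p}\ge\phi$,
$$\mathbb E\,\|e_N\|_{L^p[1,2]}\ge2^{-23}M^{-1}(M/N)^{2/p}.$$
Take $M=N$ if $p\le2$, and $M=1$ otherwise. The bound holds on average over the slots, and hence for some fixed choice of them.

The last assertion is Theorem 3.2 with $I=[1,2]$ and $D=[0,1]$. □

### 4.3 Optimality of the exceptional dimension

Fix an infinite set $\mathcal N$ of budgets. Given a method for each $N\in\mathcal N$, define the order of convergence at $\lambda$ by
$$\operatorname{ord}(\lambda)=\liminf_{N\in\mathcal N,\ N\to\infty}\frac{\log(1/e_N(\lambda))}{\log N},$$
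with $\log(1/0)=\infty$.

**Theorem 4.2.** *There is a random compact set $\mathcal Y\subset[0,1]^2$, whose law depends only on $\mathcal N$, with the following property. For every such family of methods, with probability one,*
$$\dim_H\{\lambda\in[1,2]:\ \mathcal S_\mu\text{ is a singleton and }\operatorname{ord}(\lambda)\le\alpha\}\ge\frac{\alpha}{2-\alpha}\quad\text{for all }0<\alpha\le1. \tag{4.3}$$
*Equality holds for the method that uses a uniform grid $\Gamma$ spanning $[1,4]$ and returns the smallest mean in $\mathcal S_\mu(\mathcal Y_\Gamma)$.*

*Proof.* **Step 1: a tree of blocks.** Fix $\alpha\in(0,1]$, a closed interval in $[1,2]$ of length $b_1$, and $0<\ell_1\le b_1$. Given $b_n$ and $\ell_n$, put $A_n=2^{n+2}$. Choose $N_n\in\mathcal N$, larger than the previous choices, with
$$N_n^{1/n}\ge32A_n^4/\ell_n . \tag{4.4}$$
Put $M_n=\lceil N_n^\alpha\rceil$, and define $r_n,w_n,\rho_n$ as in Section 4.1. Then set
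$$b_{n+1}=2w_n,\qquad \ell_{n+1}=r_n^2/64 .$$
These satisfy $\ell_{n+1}\le b_{n+1}$ and $\ell_{n+1}\le\ell_n/2$.

Generation 1 consists of a polygon and its hidden points over the initial interval. At every hidden point of generation $n$, start a polygon of generation $n+1$, with its own hidden points. Its base interval is the window of the point at which it starts. Choose all slots independently and uniformly. Let $\mathcal T$ be the closure of the union of all the polygons.

Relative to its starting point, a polygon of generation $n$ and its hidden points lie in $[0,2\ell_n]^2$. Hence $\mathcal T\subset[0,4\ell_1]^2$. Likewise, the closure of the part growing from a hidden point $u$ of generation $n$ contains $u$ and lies in
$$u+[0,4\ell_{n+1}]^2=u+[0,\rho_n]^2 .$$
It is therefore a cluster of generation $n$, and is itself a translated block of generation $n+1$.

The windows are not random. Let $\Sigma$ be the set of $\lambda$ that lie in a window of every generation. For $\lambda\in\Sigma$, repeated use of Lemma 4.1(a) places all minimizers of $f_\lambda$ over $\mathcal T$ in the corresponding nested clusters. Their diameters tend to zero, so the minimizer is unique.

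**Step 2: a measure on $\Sigma$.** Let $\nu$ be the probability measure giving mass $\pi_n=(M_1\cdots M_n)^{-1}$ to each window of generation $n$, and put $\pi_0=1$. By (4.1) and (4.4),
$$\pi_n\le N_n^{-\alpha},\qquad b_{n+1}\ge N_n^{\alpha-2-1/n}.$$
For $0<s<\alpha/(2-\alpha)$, there is thus a constant $C$ with $\pi_n\le Cb_{n+1}^s$ for all $n\ge0$.

An interval $U$ with $b_{n+1}\le|U|<b_n$ meets at most two base intervals of generation $n$. In each, it meets at most $|U|M_n/b_n+2$ windows. Hence
$$\nu(U)\le2\pi_{n-1}|U|/b_n+4\pi_n\le6C|U|^s .$$
Summing this bound over a cover shows that every set of full $\nu$-measure has positive $\mathcal H^s$ measure. Such a set therefore has dimension at least $\alpha/(2-\alpha)$.

**Step 3: joining the trees.** Enumerate the rationals in $(0,1]$ as $\alpha_1,\alpha_2,\dots$. Put $x_i=(1+2^{-i})/2$ and $y_i=(x_i^2,x_i)$. Build independent trees $\mathcal T_i$ with exponent $\alpha_i$, with $\ell_1=4^{-i}/1000$, and with initial interval
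$$I^i=\{\lambda:\ |\lambda-2x_i|\le2^{-i}/8\}.$$
Define the compact set
$$\mathcal Y=\{(\tfrac14,\tfrac12)\}\cup\bigcup_{i\ge1}(y_i+\mathcal T_i)\subset[0,1]^2 .$$

Let $\lambda\in I^i$, $i'\ne i$ and $\Delta=x_{i'}-x_i$. Then $|\Delta|\ge\max(2^{-i},2^{-i'})/4$, and so
$$f_\lambda(y_{i'})-f_\lambda(y_i)=\Delta^2-(\lambda-2x_i)\Delta\ge\Delta^2/2\ge4^{-i'}/32 .$$
On $\mathcal T_{i'}$ we have $f_\lambda\ge-8\cdot4^{-i'}/1000$. Thus no point of $y_{i'}+\mathcal T_{i'}$ is optimal. The same calculation with $\Delta=-2^{-i}/2$ excludes $(1/4,1/2)$. Hence $\mathcal S_\mu\subseteq y_i+\mathcal T_i$ for $\lambda\in I^i$.

**Step 4: the error of any method.** Fix one tree, with exponent $\alpha$ and measure $\nu$, and one of its blocks of generation $n$. Condition on all slot choices except the $M_n$ choices on the polygon of this block. This fixes the translation of the block, the shapes of its clusters, and the remainder of $\mathcal Y$. Lemma 4.2 therefore applies.

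By Steps 1 and 3, the first hypothesis of (4.2) holds for every $\lambda\in\Sigma$ in the $j$th window of the block. Integrating against $\nu$, removing the conditioning, and summing over the blocks gives
$$\mathbb E\,\nu\Big\{\lambda:\ e_{N_n}(\lambda)<\frac{\ell_n}{4A_nM_n}\Big\}\le\frac4{A_n}=2^{-n}.$$
By the Borel-Cantelli lemma and Fubini's theorem, with probability one, $\nu$-almost every $\lambda$ satisfies
$$e_{N_n}(\lambda)\ge\frac{\ell_n}{8A_nN_n^\alpha}\ge N_n^{-\alpha-1/n}\quad\text{for all large }n .$$
For these $\lambda$, we have $\operatorname{ord}(\lambda)\le\alpha$ and $\mathcal S_\mu$ is a singleton. Step 2 gives (4.3) for all rational $\alpha$ simultaneously. The sets in (4.3) increase with $\alpha$, so the bound extends to every $\alpha\in(0,1]$.

For the uniform grid, the distance from $\gamma(\lambda)\in[1,4]$ to the grid is $O(1/N)$. If $\alpha<\beta\le1$, Theorem 3.1(iii) bounds the dimension in (4.3) by $\beta/(2-\beta)$. Letting $\beta\downarrow\alpha$ gives equality. For $\alpha=1$ the upper bound is trivial. □

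**Remark 4.1 (Scope of the lower bounds).** By Fubini's theorem, each family of methods satisfies (4.3) almost surely on some fixed, nonrandom problem. The examples are nonconvex, and the same queries must serve all $\lambda\in[1,2]$. The theorems do not exclude faster convergence for a particular smooth model, or for a search aimed at one prescribed $\mu$.

## 5 Application to inexact solvers

Convergence theory for dynamic programming schemes usually concerns the value $v(\gamma)$, rather than the mean of the computed control. We now use values alone, and recover the whole of $\mathcal S_\mu$. Let $I$ and $J$ be as in Section 3.3.

**Assumption 5.1.** The grid $\Gamma$ has mesh $h$ on $J$. Numbers $\bar v(\gamma)\ge v(\gamma)$ are available at all nodes, and $\bar v(\gamma)\le v(\gamma)+\varepsilon$ at nodes within $h/2$ of $J$.

Such numbers can be obtained by adding an error bound to each numerical value. The errors at distant nodes may be arbitrarily large.

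**Algorithm 5.1** (Post-processing with tolerance $\tau$, for a given $\lambda=1/\mu$).

1. For each $\gamma\in\Gamma$, set $\widehat E=(\gamma-\lambda)/2$, $\ \Phi(\gamma)=\bar v(\gamma)+\widehat E^2$ and $\widehat V=\Phi(\gamma)+\lambda\widehat E$.
2. Retain the nodes with $\Phi(\gamma)\le\min_\Gamma\Phi+\tau$.
3. Return the set $\mathcal R_\mu$ of the corresponding points $(\widehat V,\widehat E)$.

The quantity $\widehat E$ plays the role of the pseudo mean in [15]. We write $d_H$ for Hausdorff distance.

**Theorem 5.1.** *Let Assumption 5.1 hold, with $h^2/16+\varepsilon\le\tau\le1/2$.*

(i) *For every $\lambda\in I$ and every $(V_*,E_*)\in\mathcal S_\mu$, some point of $\mathcal R_\mu$ satisfies*
$$|\widehat E-E_*|\le h/4,\qquad |\widehat V-V_*|\le\lambda h/4+\tau .$$

(ii) *Along any sequence of such computations with $\tau\to0$, we have $d_H(\mathcal R_\mu,\mathcal S_\mu)\to0$ for every $\lambda\in I$. The unions of these sets over $\lambda\in I$ also converge in Hausdorff distance.*

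(iii) *Along such a sequence, $d_H(\mathcal R_\mu,\mathcal S_\mu)=O(\tau^{\alpha/2})$ for $0<\alpha\le1$ and $\lambda\in I\setminus B_\alpha$. Its $L^p(I)$ norm is $O(\tau^{\min(1/2,1/p)})$ for $1\le p<\infty$.*

*Proof.* Completing the square gives
$$v(\gamma)+\widehat E^2=g(\lambda)+\min_{y\in\overline{\mathcal Y}}\big(G_\lambda(y)+(E-\widehat E)^2\big). \tag{5.1}$$
In particular, $\Phi\ge g(\lambda)$ at every node.

Given $(V_*,E_*)\in\mathcal S_\mu$, take a node within $h/2$ of $\lambda+2E_*$. There $|\widehat E-E_*|\le h/4$, and (5.1) gives
$$\Phi\le g(\lambda)+h^2/16+\varepsilon\le g(\lambda)+\tau .$$
This node is retained. Since $\widehat V-V_*=\Phi-g(\lambda)+\lambda(\widehat E-E_*)$, part (i) follows.

It also follows that every retained node has $\Phi\le g(\lambda)+2\tau$. A minimizer $y$ in (5.1) at such a node satisfies
$$G_\lambda(y)\le2\tau,\qquad |\widehat E-E|\le\sqrt{2\tau},\qquad |\widehat V-V|\le\lambda\sqrt{2\tau}+2\tau. \tag{5.2}$$
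The last bound holds because both $\Phi$ and $f_\lambda(y)$ lie in $[g(\lambda),g(\lambda)+2\tau]$. Part (ii) follows from (i), (5.2) and Lemma 3.1, applied first to $\{\lambda\}$ and then to $I$.

Finally, (i), (5.2) and (3.1) give
$$d_H(\mathcal R_\mu,\mathcal S_\mu)\le C\big(\omega(\lambda,2\tau)+\sqrt\tau\big),$$
where $C$ depends only on $I$. Lemmas 3.3 and 3.4 prove (iii). □

**Remark 5.1.** Part (i) recovers the optimal points that the post-processing in [5] may lose. Under Assumption 5.1, the grid and the solver may also be refined simultaneously, at any relative speed, by taking $\tau=h^2/16+\varepsilon$. If $\varepsilon=O(h^2)$, the exponents of Section 3 are preserved.

## 6 Conclusion

For $\mu>\mu_0$ and exact embedded solves, the limit point theorem of [5] can be strengthened to first-order convergence at almost every risk aversion, with an explicit asymptotic constant. The parameters with order at most $\alpha\in(0,1]$ form a set of dimension at most $\alpha/(2-\alpha)$. Over compact parameter ranges, the $L^p$ error has order $\min(1,2/p)$. Uniform sampling is worst-case optimal in both respects among methods that construct the frontier from embedded solves. Adding a tolerance recovers the full scalarization optimal set over such ranges, even from inexact values with known error bounds.

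The worst-case examples are built directly in the MV plane. It remains open how large the exceptional sets can be in specific nonconvex models, such as optimal execution with nonlinear price impact.
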